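\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}

\title{\bf Determinantal Point Processes\\ for Exchangeable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On exchangeable data, no determinantal point process beats independent sampling by more than an absolute constant in log-likelihood per observation. We prove this, and we find the limit of the optimal gain for the uniform distribution on the $k$-subsets of an $n$-set. It is $0.1534\ldots$ for $1\ll k\ll\sqrt n$, and it is $0.3431\ldots$ for $n^{2/3}\le k\ll n$.
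\end{abstract}

\section{Introduction}

A positive-definite $n\times n$ matrix $\Theta$ defines a determinantal point process (DPP). This is a random subset of $[n]$ that takes the value $I$ with probability
$p_I=\det(\Theta_I)/\det(\Theta+\Id)$.
Data are given by counts $u=(u_I: I\subseteq[n])$ with sum $|u|$, and the log-likelihood is $L_u(\Theta)=\sum_I u_I\log p_I$. Maximizing $L_u$ is NP-hard \cite{GJWX}.

Friedman, Sturmfels and Zubkov \cite{FSZ} sort the critical points of $L_u$ by their block structure, extending the partial decouplings of \cite{BMRU}. For generic $u$ there are millions of them when $n=5$. Exactly one is diagonal. We call it $\Theta^\circ$. It is rational in $u$, and it makes the $n$ items independent. The main numerical examples in \cite[Section 4]{FSZ} use data that are {\em exchangeable}, meaning that $u_I$ depends only on $|I|$. Even then there are several local maxima, and the best matrix found for $n=4$ is not invariant under permutations.

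We ask how much all these critical points can gain over $\Theta^\circ$ when $u$ is exchangeable and $n$ grows. Let $x\in(0,n)$ be the mean size of the observed sets. Then
\[
\Theta^\circ=\frac{x}{n-x}\,\Id\qquad\text{and}\qquad
\frac{L_u(\Theta^\circ)}{|u|}\,=\,\Lambda(x)\,:=\,x\log\frac xn+(n-x)\log\frac{n-x}{n}.
\]
The {\em gain} of $\Theta$ is $(L_u(\Theta)-L_u(\Theta^\circ))/|u|$.

\begin{example}
For $u=(1,5,5,5,5,5,5,1)$, the maximum reported in \cite{FSZ} is $-63.4605$, while $L_u(\Theta^\circ)=-66.5421$. The gain is $0.096$. If $u$ is uniform on the $n$ singletons, then $u/|u|$ lies in the closure of the model, and the optimal gain $(n-1)\log\frac{n}{n-1}$ tends to $1$. Without exchangeability, the gain can be linear in $n$. Indeed, pair up the items and choose one from each pair by a fair coin. This is a limit of DPPs, with gain $\frac n2\log 2$.
\end{example}

\begin{theorem}\label{thm:main}
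There is an absolute constant $C$ such that, for all $n$, all exchangeable data $u$, and all real symmetric or complex Hermitian positive-definite matrices $\Theta$,
\[
L_u(\Theta)\,\le\, L_u(\Theta^\circ)+C\,|u| .
\]
\end{theorem}

The essential case is {\em simple random sampling}, where $u$ is uniform on the $k$-subsets of $[n]$, with $0<k<n$. We write $\gamma_k(\Theta)$ for the gain in that case, and $\gamma(n,k)$ for its supremum over real $\Theta$. Substituting $\Theta=\frac{k}{n-k}\Sigma$ turns the bound $\gamma_k(\Theta)\le C$ into an inequality for the principal minors of any positive-definite matrix:
\begin{equation}\label{eq:minors}
\Bigl(\,\prod_{|I|=k}\det\Sigma_I\Bigr)^{1/\binom nk}\ \le\ e^{C}\,\det\Bigl(\frac kn\,\Sigma+\frac{n-k}{n}\,\Id\Bigr).
\end{equation}
The AM--GM inequality gives (\ref{eq:minors}) only with a factor of order $\sqrt{k(n-k)/n}$ in place of $e^C$. By Theorem~\ref{thm:main}, the Kullback--Leibler divergence from simple random sampling to the DPP model is $\frac12\log(k(n-k)/n)+O(1)$, just as it is for independent sampling. If $k\to\infty$ and $k=o(n)$, then this divergence is $\frac12\log(2\pi k)-\gamma(n,k)+o(1)$. Our second theorem identifies the constant term in two ranges.

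\begin{theorem}\label{thm:sharp}
Suppose that $k\to\infty$ and $k=o(n)$.
\begin{enumerate}
\item[(a)] If $k=o(\sqrt n)$, then $\gamma(n,k)\to\frac12(1-\log2)=0.1534\ldots$
\item[(b)] If $k\ge n^{2/3}$, then $\gamma(n,k)\to\frac14+\frac1{\sqrt2}+\frac12\log\bigl(1-\frac1{\sqrt2}\bigr)=0.3431\ldots$
\end{enumerate}
The constant in (b) bounds $\limsup\gamma(n,k)$ also without the assumption $k\ge n^{2/3}$. If $\Theta$ is real and $\gamma_k(\Theta)=\gamma(n,k)-o(1)$, then the size of a sample from its DPP has variance $(\frac12+o(1))k$ in case (a), and $(1-\frac1{\sqrt2}+o(1))k$ in case (b).
\end{theorem}

Thus the fitted process keeps a definite fraction of the size variance of independent sampling, although all observed sets have the same size. The limit in (a) is attained by random unit vectors in $\RR^{2k}$. The limit in (b) is attained by frames built from affine planes.

The closest earlier work we know is that of Anzai and Hino \cite{AH}. They ask when a DPP improves on the independent approximation, and they show that it cannot do so for weakly positively associated targets. Simple random sampling is negatively associated. Kulesza \cite{Kul} showed that it is not determinantal for $1<k<n-1$. Loonis and Mary \cite[Theorem 4.1]{LM} proved that a DPP shares its inclusion probabilities of orders one and two exactly when it comes from an equiangular tight frame. Our theorems measure how well the whole distribution can be matched.

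Section~\ref{sec2} writes the gain as a sum along a random chain of principal submatrices. Section~\ref{sec3} analyzes one step of that chain. Theorem~\ref{thm:main} is proved in Section~\ref{sec4}. The upper and lower bounds in Theorem~\ref{thm:sharp} are proved in Sections~\ref{sec5} and~\ref{sec6}.

\section{Deleting Indices}\label{sec2}

We reveal the elements of a uniform $k$-subset one at a time, and we rescale the conditioned DPP after each step. Sequential conditioning underlies the sampling algorithm in \cite{HKPV}. The rescaling moves the argument of a resolvent along with the matrix, as in the method of characteristics for random matrices \cite{SW}.

Fix $m=n-k\geq 1$. A {\em state of level $r$} is a positive-definite matrix $\Omega$ of size $N=m+r$. We define
\[
\Gamma\,=\,\binom Nm^{-1}\sum_{|J|=m}\log\det\Omega_J-\log\det(\Omega+r\,\Id)+N\log N-m\log m .
\]
This vanishes for $r=0$. For $r\ge1$, Jacobi's identity for complementary minors gives $\Gamma=\gamma_r(r\Omega^{-1})$. We start at level $k$ with $\Omega=k\Theta^{-1}$. A {\em step} deletes row and column $l$, where $l$ is uniformly random, and so lowers the level by one. Quantities after the step carry a prime. A subscript $r$ marks the value at level $r$ along the chain.

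Brackets $\av{\cdot}$ denote the average over all indices that occur inside. We write $\av{\cdot}_j$ for the average over $j$ alone, and $\av{\cdot}_{\ne}$ for the average over distinct indices. All constants in $O(\cdot)$ are absolute. Put $G=(\Omega+r\,\Id)^{-1}$ and
\[
\ell_i=NG_{ii},\qquad \lambda_i=\frac{r(G^2)_{ii}}{G_{ii}},\qquad
s_{ij}=\frac{|G_{ij}|^2}{G_{ii}G_{jj}},\qquad
\tilde s_{ij}=\frac{r^2|(G^2)_{ij}|^2}{G_{ii}G_{jj}} .
\]
Since $0\prec G\prec\Id/r$, the numbers $\lambda_i,s_{ij},\tilde s_{ij}$ lie in $[0,1]$, and
\begin{equation}\label{eq:rows}
r\av{\ell_js_{ij}}_j=\lambda_i,\qquad r\av{\ell_j\tilde s_{ij}}_j\le1 .
\end{equation}
The matrix $(s_{ij})$ is positive semidefinite, by the Schur product theorem. We shall track
\[
D=\av{\ell_i-1-\log\ell_i},\quad \tau=\av{\lambda_i},\quad\sigma=\av{\lambda_i^2},\quad
\mu=r\av{\lambda_is_{ij}\lambda_j},\quad B=r^2\av{s_{ij}^2}_{\ne}.
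\]
Note that $\tau^2\le\sigma\le\tau\le1$ and $\av{\ell_i}\le 2+2D$.

The DPP with matrix $r\Omega^{-1}$ has the marginal kernel $K=rG$. For $Z=\mathrm{diag}(z_i)$,
\begin{equation}\label{eq:gen}
\sum_Ip_I\prod_{i\in I}z_i=\det\bigl(\Id+(Z-\Id)K\bigr).
\end{equation}
Hence the size of a sample is a sum of independent Bernoulli variables, whose parameters are the eigenvalues of $K$. Its variance is
\begin{equation}\label{eq:var}
\tr(K-K^2)=r\av{\ell_i(1-\lambda_i)} .
\end{equation}

\begin{lemma}\label{lem:basic}
Every state of level $r\ge1$ satisfies
\begin{align}
\Gamma-\EE\Gamma'&\le-D+\tau/r,\label{eq:crude}\\
\Gamma-\EE\Gamma'&\le-D+\tau/r-\av{\ell_i\lambda_i}/(2r)+1/r^2,\label{eq:fine}\\
\Gamma&\le1+\tfrac12\log r-rD.\label{eq:apriori}
\end{align}
\end{lemma}

\begin{proof}
Let $g_l$ be column $l$ of $G$ divided by $\sqrt{G_{ll}}$, so that $|g_l|^2=\lambda_l/r$. We pad the smaller matrices with a zero row and column. Then $H=G-g_lg_l^*$ is the inverse of $\Omega'+r\,\Id$, and
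\[
\Gamma-\EE\Gamma'=\EE\bigl[\log\ell_l+\log\det(\Id-H)\bigr]+(N-1)\log\tfrac{N}{N-1}.
\]
The last term is at most $1$, and $\log\det(\Id-H)\le-\tr H-\frac12\tr H^2$. We have $\tr H=\av{\ell_i}-\lambda_l/r$ and $\tr H^2\ge\max(0,\tr G^2-2/r^2)$, where $\tr G^2=\av{\ell_i\lambda_i}/r$. This gives (\ref{eq:crude}) and (\ref{eq:fine}).

Take $z_i=1/\ell_i$ in (\ref{eq:gen}). The matrix on the right is similar to a positive-definite one, so its determinant is at most $\exp\tr((Z-\Id)K)=\exp(r\av{1-\ell_i})$. We apply AM--GM to the terms with $|I|=r$. This gives $\Gamma\le-rD-\log P_r$, where
\begin{equation}\label{eq:binom}
P_r=\binom Nr\frac{r^rm^m}{N^N}\ \ge\ \frac{r^re^{-r}}{r!}\ \ge\ \frac1{e\sqrt r}.
\end{equation}
The first inequality holds because $j!\,e^j/j^j$ increases with $j$.
\end{proof}

Replacing $\Theta$ by $\Theta^{-1}$ replaces each subset by its complement. Hence $\gamma_k(\Theta)=\gamma_{n-k}(\Theta^{-1})$. Applying (\ref{eq:crude}) to $\Theta^{-1}$, we obtain, for $n\ge k+2$,
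\begin{equation}\label{eq:mono}
\gamma(n,k)\le\gamma(n-1,k)+\frac1{n-k}.
\end{equation}

\section{One Step}\label{sec3}

By (\ref{eq:fine}), a step earns about $\tau/(2r)$ and it costs $D$. The earnings alone can add up to $\frac12\log k$. We show that $D$ grows at a rate governed by the fourth moment $B$ of the correlations. That moment may be small at the start, but random deletion pushes it up.

Put $\varepsilon=r^{-1/20}$ and $M=\varepsilon^{-3}$. We need a truncated version of $B$. Let $\psi_M(y)=y^2$ for $0\le y\le M$, and $\psi_M(y)=2My-M^2$ for $y\ge M$. We set
\[
x_{ij}=\sqrt r\,NG_{ij},\qquad y_{ij}=|x_{ij}|^2=r\ell_i\ell_js_{ij},\qquad\Phi=\av{\psi_M(y_{ij})}_{\ne}.
\]
Since $\psi_M(y)\le2My$ and $\av{y_{ij}}_j=\ell_i\lambda_i$, we always have
\begin{equation}\label{eq:Phibound}
\Phi=O(M(1+D)).
\end{equation}
A state is {\em good} if $D\le\varepsilon^{15}$, and {\em bad} otherwise. We abbreviate $\xi=\varepsilon+r/N$ and $\Err=\xi(1+\Phi)$.

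\begin{proposition}\label{prop:step}
Consider a good state for which $\xi$ is below a suitable absolute constant. Then
\begin{align}
r(\Gamma-\EE\Gamma')&\le-rD+\tau/2+O(\xi),\label{eq:sG}\\
r(\EE\tau'-\tau)&=\sigma-\tau+O(\Err),\label{eq:st}\\
r(\EE\sigma'-\sigma)&=2\mu-2\sigma+O(\Err),\label{eq:ss}\\
2r^2(\EE D'-D)&\ge(1-O(\xi))B-\sigma-O(\xi)\ \ge\ \Phi-\sigma-O(\Err),\label{eq:sD}\\
r(\EE\Phi'-\Phi)&\ge\kappa\mu-2\Phi-O(\Err).\label{eq:sP}
\end{align}
Here $\kappa=4$ in general, and we may take $\kappa=6$ if the state is real. Moreover,
\begin{align}
\mu&\ge2t\sigma-t^2\tau-O(\varepsilon)\quad\text{for all }t\in[0,1],\label{eq:mu}\\
\Phi&\ge2\sigma-\tau^2-O(\Err),\label{eq:flat}\\
B&\ge6\sigma-3\tau^2-O(\varepsilon+r^2/N)\quad\text{if the state is real.}\label{eq:welch}
\end{align}
\end{proposition}

\begin{proof}
Call an index $i$ {\em regular} if $|\ell_i-1|\le\varepsilon$. Call a pair $(i,j)$ {\em light} if $i$ and $j$ are distinct and regular, and $y_{ij}\le1/\varepsilon$. The function $\ell-1-\log\ell$ is at least a constant times $\min(|\ell-1|,|\ell-1|^2)$. Hence
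\begin{equation}\label{eq:p1}
\av{|\ell_i-1|}=O(\varepsilon^7),\qquad\av{(1+\ell_i)\one_{i\text{ irregular}}}=O(\varepsilon^{13}).
\end{equation}
Only a fraction $O(D)$ of the indices have $\ell_j<1/2$. So (\ref{eq:rows}) and (\ref{eq:p1}) give
\begin{equation}\label{eq:p2}
\max_i\,r\av{s_{ij}+\tilde s_{ij}}_j=O(\varepsilon^{-5}),\qquad r\av{|\ell_j-1|(s_{ij}+\tilde s_{ij})}=O(\varepsilon^2).
\end{equation}
In particular, $r\av{s_{ij}}_j$ differs from $\lambda_i$ by $O(\varepsilon^2)$ in mean absolute value. We use this repeatedly. Next,
\begin{equation}\label{eq:p3}
r\av{(1+\ell_j)s_{ij}\one_{(i,j)\text{ not light}}}=O(\Err).
\end{equation}
Indeed, pairs with an irregular index contribute $O(\varepsilon^8)$, and the remaining diagonal pairs contribute $O(r/N)$. The other pairs contribute $O(\varepsilon\Phi)$, because $y\le\varepsilon\psi_M(y)$ for $y\ge1/\varepsilon$. Finally, pairs with an irregular index contribute $O(M\varepsilon^{13})$ to $\Phi$, so
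\begin{equation}\label{eq:p4}
\Phi\le(1+O(\varepsilon))B+O(\varepsilon).
\end{equation}

\smallskip\noindent{\em The inequalities (\ref{eq:mu})--(\ref{eq:welch}).}
Expanding $r\av{(\lambda_i-t)s_{ij}(\lambda_j-t)}\ge0$ gives (\ref{eq:mu}). For (\ref{eq:flat}), put $f_{ij}=\lambda_i+\lambda_j-\tau$. Then $\av{f_{ij}^2}=2\sigma-\tau^2$, and $r\av{f_{ij}s_{ij}\one_{\rm light}}=2\sigma-\tau^2+O(\Err)$ by (\ref{eq:p3}). Now expand $\av{(rs_{ij}\one_{\rm light}-f_{ij})^2}\ge0$, and use $r^2\av{s_{ij}^2\one_{\rm light}}\le(1+O(\varepsilon))\Phi$.

For (\ref{eq:welch}) we adapt the tensor proof of the Sidelnikov--Welch bound \cite{Sid,Wel}. Let $v_i$ be column $i$ of $(\sqrt rNG)^{1/2}$, and let $T=\av{v_i^{\otimes4}\one_{i\text{ regular}}}$. Let $W$ be the fourth moment tensor of the centered Gaussian with covariance $\sqrt r\,G$. Then
\begin{gather*}
\|T\|^2\le(1+\varepsilon)^4(B+r^2/N),\qquad T\cdot W=3\av{\ell_i^2\lambda_i^2\one_{i\text{ regular}}}=3\sigma+O(\varepsilon),\\
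\|W\|^2=3(r\tr G^2)^2+6r^2\tr G^4=3\tau^2+O(\varepsilon).
\end{gather*}
The claim follows from $\|T-W\|^2\ge0$.

\smallskip\noindent{\em The steps of $\tau$ and $\sigma$.}
With $g=g_l$ and $H=G-gg^*$ as before, we have $G'=H+H^2+H^3+\cdots$. Fix $j\ne l$, and write $s=s_{jl}$ and $\tilde s=\tilde s_{jl}$. The $j$th coordinates of $g$ and $rGg$ have squared moduli $G_{jj}s$ and $G_{jj}\tilde s$. For $r^2G^2g$ the squared modulus is at most $G_{jj}$. Put $e_{jl}=r\operatorname{Re}(Ggg^*)_{jj}/G_{jj}$. Then $|e_{jl}|\le\sqrt{s\tilde s}$ and $\av{\ell_le_{jl}}_l=r(G^3)_{jj}/G_{jj}\in[0,1/r]$. Expanding the powers of $H$, we find
\begin{align*}
\zeta&:=\frac{G'_{jj}}{G_{jj}}-1=-s+\frac{\lambda_j}r+O\Bigl(\frac{s+\tilde s}r+\frac1{r^2}\Bigr),\\
a&:=\frac{r(G'^2)_{jj}}{G_{jj}}-\lambda_j=\lambda_ls-2e_{jl}+2\av{\ell_le_{jl}}_l+O\Bigl(\frac{\sqrt s+\tilde s}r+\frac1{r^2}\Bigr).
\end{align*}
Both are $O(w)$, where $w=s+\sqrt{s\tilde s}+1/r$. Light pairs have $s=O(1/(\varepsilon r))$, so (\ref{eq:p2}) and (\ref{eq:p3}) give $r\av{w^2}=O(\Err)$. We have $\lambda_j'=(1-1/r)(\lambda_j+a)/(1+\zeta)$. For $f(\lambda)=\lambda$ or $f(\lambda)=\lambda^2$, this implies
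\[
f(\lambda'_j)=f(\lambda_j)+\frac{df}{d\lambda}(\lambda_j)\,\bigl(a-\lambda_j\zeta-\lambda_j/r\bigr)+O(w^2).
\]
This also holds when $w$ is not small, because all terms are bounded. We average over $l\ne j$ and then over $j$. Including $l=j$ in the explicit terms costs $O(1/N)$. The explicit terms of $\zeta$ average over $l$ to $\av{(\ell_l-1)s_{jl}}_l$, and the terms with $e_{jl}$ average to $2\av{(\ell_l-1)e_{jl}}_l$. By (\ref{eq:p2}), these and the remainders in $\zeta$ and $a$ contribute $O(\varepsilon^2/r)$. What is left is $\av{\frac{df}{d\lambda}(\lambda_j)(\lambda_ls_{jl}-\lambda_j/r)}$. This proves (\ref{eq:st}) and (\ref{eq:ss}).

\smallskip\noindent{\em The step of $D$.}
Put $\delta=\ell'_j/\ell_j-1=(1-1/N)(1+\zeta)-1$. Then
\[
\EE D'-D=\av{(\ell_j-1)\delta}_{\ne}+\av{\delta-\log(1+\delta)}_{\ne}.
\]
Since $s_{jj}=1$, the average of $\delta$ over $l\ne j$ is $\av{(\ell_l-1)s_{jl}}_l+O(\varepsilon^{-5}/r^2)$. The matrix $(s_{jl})$ is positive semidefinite, so the first summand is at least $-O(\varepsilon^2/r^2)$. As $\delta\le O(1/r)$, the second is at least $(\frac12-O(1/r))\av{\delta^2}_{\ne}$. Now $r\delta/(1-1/N)$ differs from $\lambda_j-rs_{jl}$ by $O(\xi)$ in root mean square, and
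\[
\av{(\lambda_j-rs_{jl})^2}_{\ne}\ge B-\sigma-O(\varepsilon^2).
\]
The bound $\|X+Y\|^2\ge(1-\xi)\|X\|^2-\|Y\|^2/\xi$ gives the first inequality in (\ref{eq:sD}). The second follows from (\ref{eq:p4}).

\smallskip\noindent{\em The step of $\Phi$.}
The function $\varphi(x)=\psi_M(|x|^2)$ is convex on $\mathbb C$. Its gradient is $O(M)$-Lipschitz and has length at most $4M|x|$. Put $h=\sqrt rN(G'-G)_{ij}$. Then $y'_{ij}=\omega|x_{ij}+h|^2$, where $\omega=(1-1/r)(1-1/N)^2$. We have $M'\ge\omega M$. Also, $\psi_M(y)$ is nondecreasing in $M$ and homogeneous of degree two in $(M,y)$. Therefore
\[
\EE\Phi'\ \ge\ (1-2/r-4/N)\,\av{\varphi(x_{ij}+h)}_{\ne},
\]
where the average is over distinct $i,j,l$. It suffices to show that this average is at least $\Phi+(\kappa\mu-O(\Err))/r$. We write $\varphi(x+h)=\varphi(x)+\nabla\varphi(x)\cdot h+R(x,h)$, with $R\ge0$.

We begin with the linear term. Let $Q=\av{g_lg_l^*}$, so that $G^2-Q=\av{(\ell_l-1)g_lg_l^*}$. The indices with $|\ell_l-1|>1/2$ contribute a matrix of Frobenius norm $O(D/r)$. Since $|g_j^*g_l|^2=\tilde s_{jl}/r^2$, the other indices contribute a matrix whose squared norm is at most
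\[
r^{-2}\av{(\ell_j-1)^2\one_{|\ell_j-1|\le1/2}\,\tilde s_{jl}}=O(\varepsilon^{30}/r^2).
\]
Thus $\|G^2-Q\|_F=O(\varepsilon^{15}/r)$. We also have $\|G'-H-G^2\|_F=O(r^{-2})$ and $\|G^2\|_F=O(r^{-3/2})$. For $l\in\{i,j\}$, the $(i,j)$ entry of $g_lg_l^*$ is $G_{ij}$. So the average of $(G'-G)_{ij}$ over $l\notin\{i,j\}$ is $2G_{ij}/(N-2)+Y_{ij}$, with $\|Y\|_F=O(\varepsilon^{15}/r)$. The first part contributes a nonnegative amount, as $\nabla\varphi(x)\cdot x\ge0$. By Cauchy--Schwarz, the second part contributes $O(M\sqrt r\,\|Y\|_F)=O(\varepsilon^2/r)$.

We turn to $R$. The main part of $h$ is $h_0=-x_{il}\bar x_{jl}/(\sqrt r\,\ell_l)$. We have $\av{|h_0|^2}_{\ne}=O(1/r)$ and $\av{|h-h_0|^2}_{\ne}=O(1/r^2)$. So replacing $h$ by $h_0$ changes the average of $R$ by $O(Mr^{-3/2})=O(\varepsilon^7/r)$. Since $R\ge0$, we may keep only the triples for which $(i,l)$ and $(j,l)$ are light and $y_{ij}\le M/4$. For these, $|h_0|\le2\varepsilon^9$, the truncation is inactive, and
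\[
R(x_{ij},h_0)=4y_{ij}|h_0|^2+2\operatorname{Re}(\bar x_{ij}^2h_0^2)+O(\varepsilon^5/r).
\]
Put $z_{il}=x_{il}^2\one_{(i,l)\text{ light}}$. The quadratic part is at least $(1-2\varepsilon)/r$ times
\begin{equation}\label{eq:quad}
4y_{ij}|z_{il}||z_{jl}|+2\operatorname{Re}(\bar x_{ij}^2z_{il}\bar z_{jl}).
\end{equation}
We now average (\ref{eq:quad}) over all triples. Those with $i\ne j$ and $y_{ij}>M/4$ add $O(\varepsilon^{-2}\Phi/M)$, and those with $i=j$ add $O(\Phi r/N)$. Both amounts are $O(\Err)$.

The matrices $(y_{ij})$ and $(\bar x_{ij}^2)$ are positive semidefinite, and they coincide for real states. Hence the average of (\ref{eq:quad}) is at least $\kappa\av{y_{ij}|z_{il}||z_{jl}|}$. By convexity, it does not increase this bound to replace $|z_{il}|$ by its average over $l$. That average is $\ell_i\nu_i$, where $\nu_i=r\av{\ell_ls_{il}\one_{\rm light}}_l$. We obtain the lower bound $\kappa(1-4\varepsilon)\,r\av{\nu_is_{ij}\nu_j}$. Now $0\le\nu_i\le\lambda_i$, and $\av{\lambda_i-\nu_i}=O(\Err)$ by (\ref{eq:p3}). Therefore
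\[
r\av{\nu_is_{ij}\nu_j}\ \ge\ \mu-2r\av{(\lambda_i-\nu_i)s_{ij}}\ \ge\ \mu-O(\Err).
\]
Since $\mu=O(1)$, this proves (\ref{eq:sP}).
\end{proof}

\section{The Universal Bound}\label{sec4}

We now combine the estimates of Proposition~\ref{prop:step} so that their main terms cancel.

\begin{proposition}\label{prop:bound}
There are absolute constants $c_0,C_0>0$ such that every state of level $r\le c_0m$ has $\Gamma\le C_0$. If the state is real, then the chain starting from it satisfies
\begin{equation}\label{eq:strong}
\Gamma+\frac1{10}\sum_{j=1}^r\frac{\EE[\tau_j+\Phi_j\one_{\rm good}]}{j}\ \le\ C_0 .
\end{equation}
Here $\one_{\rm good}$ refers to the state at level $j$.
\end{proposition}

\begin{proof}
We take $(\kappa,\beta,c,b)=(4,\frac14,\frac32,0)$ for the first claim and $(6,\frac15,\frac{19}{10},\frac1{10})$ for the second. Both choices satisfy
\begin{equation}\label{eq:coeff}
2\beta+b=\tfrac12,\qquad c+\tfrac12=2\kappa\beta,\qquad\tfrac12+b+\kappa\beta\le c .
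\end{equation}
Let $\Gamma^+$ be $\Gamma$ plus $b$ times the sum in (\ref{eq:strong}). We compare $\Gamma^+$ with
\[
U=c\tau-\alpha_rD-\beta(1-\theta_r)\Phi,\qquad\alpha_r=r-r^{19/20},\qquad\theta_r=r^{-1/40}+\sqrt{r/m}.
\]
By (\ref{eq:Phibound}), the sum in (\ref{eq:strong}) is $O(M)$. With (\ref{eq:apriori}), this proves both claims for bounded $r$. For $r\le m$ it also gives
\begin{equation}\label{eq:bad}
\Gamma^+-U\ \le\ O(\varepsilon^{-3}(1+D))-\varepsilon^{-19}D .
\end{equation}
Choose $r_0$ large and $c_0$ small. For $r_0\le r\le c_0m$, the right side of (\ref{eq:bad}) is negative for bad states, and it is at most $O(M)$ for all states. In this range $\theta_r$ is small and $\xi\le\theta_r^2$.

Consider a good state with $r_0<r\le c_0m$. We have $\alpha_r-\alpha_{r-1}\le1$ and $r(\theta_{r-1}-\theta_r)\le\theta_{r-1}$. We apply (\ref{eq:sG}), (\ref{eq:st}), (\ref{eq:sD}), (\ref{eq:sP}), and (\ref{eq:mu}) with $t=1$. The terms in $D$ have a nonpositive sum, and we get
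\begin{align*}
r\bigl[(\Gamma^+-U)-\EE(\Gamma^+-U)'\bigr]\ \le\ &(\tfrac12+b+\kappa\beta-c)\,\tau+(c+\tfrac12-2\kappa\beta)\,\sigma\\
&+\bigl(2\beta+b-\tfrac12-\beta\theta_{r-1}+O(\theta_r^2)\bigr)\Phi+O(\theta_r).
\end{align*}
By (\ref{eq:coeff}), this is at most $O(\theta_r)$. Induction on $r$, starting at $r_0$, yields
\[
\Gamma^+-U\ \le\ O(1)+O\Bigl(\,\sum_{j\le r}\theta_j/j\Bigr)\,=\,O(1)
\]
for all states. Since $U\le2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\gamma_k(\Theta)$. By complementation we may assume $k\le m$. By (\ref{eq:crude}), the levels $r$ with $c_0m<r\le k$ contribute at most $1/r$ each, and hence at most $1/c_0$ in total. Proposition~\ref{prop:bound} covers the remaining levels. So $\gamma_k(\Theta)\le C_1:=C_0+1/c_0$.

Now let $u$ be any exchangeable data vector, with mean size $x$. Let $f(k)$ be the average of $\log p_I$ over $|I|=k$. We have $f(k)\le\Lambda(k)+C_1$ for $0\le k\le n$; the cases $k=0,n$ are trivial. The Hadamard--Fischer inequality $p_Ip_{I\cup\{i,j\}}\le p_{I\cup\{i\}}p_{I\cup\{j\}}$ shows that the sequence $f$ is concave. We extend it by linear interpolation. Then Jensen's inequality gives $L_u(\Theta)/|u|\le f(x)$. The linear interpolation of $x\log x$ between consecutive integers exceeds $x\log x$ by at most $1/e$. Hence $f(x)\le\Lambda(x)+C_1+2/e$.
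\end{proof}

\section{Sharp Upper Bounds}\label{sec5}

From now on, all matrices are real, $k\to\infty$, and $k=o(n)$. The two constants in Theorem~\ref{thm:sharp} are the maxima on $[0,1)$ of
\[
F_1(t)=t+\tfrac12\log(1-t)\qquad\text{and}\qquad F_2(t)=t+\tfrac12t^2+\tfrac12\log(1-t).
\]
They are attained at $t=1/2$ and at $t=1/\sqrt2$. Let $\Psi_1(t)=F_1(t)$ and $\Psi_2(t)=F_2(t)-t^2/4$ for $t\le9/10$, and continue both along their tangent lines to $[0,1]$. These functions are concave, their derivatives $\dot\Psi_i$ are at most $1/2$, and
\begin{equation}\label{eq:Psi}
(1-t)\dot\Psi_1(t)\ge\tfrac12-t,\qquad(1-t)\dot\Psi_2(t)\ge\tfrac12(1-t-t^2).
\end{equation}
The functions $\Psi_1(t)$ and $\Psi_2(t)+t^2/4$ have the same maxima and the same unique maximizers as $F_1$ and $F_2$.

\begin{proposition}\label{prop:upper}
Suppose $\gamma_k(\Theta)\ge0$. Then the initial state is good for large $k$, and
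\[
\gamma_k(\Theta)\le\Psi_2(\tau_k)+\tau_k^2/4+o(1).
\]
If $k=o(\sqrt n)$, then $\gamma_k(\Theta)\le\Psi_1(\tau_k)+o(1)$.
\end{proposition}

This gives the upper bounds in Theorem~\ref{thm:sharp}. By (\ref{eq:var}) and (\ref{eq:p1}), the size of a sample has variance $(1-\tau_k+o(1))k$. So the claim about variances follows once the bounds are shown to be attained.

\begin{proof}
The initial state is good by (\ref{eq:apriori}). We use the two functions
\[
V^{(1)}=\Psi_1(\tau)-\alpha_rD\qquad\text{and}\qquad V^{(2)}=\Psi_2(\tau)+\sigma/2-\Phi/4-\alpha_rD .
\]
Consider a good state of level $r\in[\sqrt k,k]$, and put $\Delta_i=r[(\Gamma-V^{(i)})-\EE(\Gamma-V^{(i)})']$. We apply Proposition~\ref{prop:step} with $\kappa=6$, together with the concavity of $\Psi_i$. This gives
\begin{align*}
\Delta_1&\le\tfrac12(\tau-5\sigma+3\tau^2)+\dot\Psi_1(\tau)(\sigma-\tau)+O(\Err+r^2/N),\\
\Delta_2&\le\tfrac12(\tau-\sigma-\mu)+\dot\Psi_2(\tau)(\sigma-\tau)+O(\Err).
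\end{align*}
The first line uses (\ref{eq:welch}). In both lines the coefficient of $\sigma$ is nonpositive, so we may replace $\sigma$ by $\tau^2$. Also, $\mu\ge\tau^3-O(\varepsilon)$ by (\ref{eq:mu}) with $t=\tau$. Now (\ref{eq:Psi}) shows that
\begin{equation}\label{eq:Delta}
\Delta_1\le O(\Err+r^2/N)\qquad\text{and}\qquad\Delta_2\le O(\Err).
\end{equation}
In bad states of these levels we have $\Gamma\le V^{(i)}$, as in (\ref{eq:bad}).

We next choose a level at which to stop. Since $\gamma_k(\Theta)\ge0$, summing (\ref{eq:crude}) gives $\sum_r\EE D_r\le\sum_r\EE\tau_r/r$. With (\ref{eq:strong}) we obtain
\begin{equation}\label{eq:budget}
\sum_{r=1}^k\frac{\EE[\tau_r+\Phi_r\one_{\rm good}+rD_r]}{r}=O(1).
\end{equation}
Hence some $\rho\in[\sqrt k,k]$ has $\EE[\tau_\rho+\Phi_\rho\one_{\rm good}+\rho D_\rho]=O(1/\log k)$.

We claim that good states of level $\rho$ satisfy $\Gamma\le O(\tau)+o(1)$. For $\tau\ge1/2$ this follows from Proposition~\ref{prop:bound}. For $\tau\le1/2$, the size of a sample is a sum of independent Bernoulli variables with variance $v=(1-\tau+o(1))\rho$. By Fourier inversion, it equals $\rho$ with probability at most
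\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos\phi)}\,d\phi=\frac{1+o(1)}{\sqrt{2\pi v}}.
\]
By (\ref{eq:binom}) and Stirling's formula, $P_\rho\ge(1-o(1))/\sqrt{2\pi\rho}$. So AM--GM gives $\Gamma\le-\frac12\log(1-\tau)+o(1)$, which proves the claim.

Let $X_r=\max(\Gamma_r-V^{(i)}_r,0)$. This vanishes in bad states. Since $-V^{(i)}\le O(\tau+\Phi+rD)$, the claim and the choice of $\rho$ give $\EE X_\rho=o(1)$. We now sum (\ref{eq:Delta}), divided by $r$, over the good states with $\rho<r\le k$. By (\ref{eq:budget}), the errors $\Err/r$ have expected total $O(k^{-1/40}+k/n)$. For $i=1$, the additional errors $r/N$ have total $O(k^2/n)$. Thus $X_k=o(1)$ in each of the two cases. Finally, $V^{(1)}_k\le\Psi_1(\tau_k)$, and (\ref{eq:flat}) gives $V^{(2)}_k\le\Psi_2(\tau_k)+\tau_k^2/4+o(1)$.
\end{proof}

\section{Optimal Frames}\label{sec6}

It remains to find matrices that attain the two limits. Both are close to multiples of projections whose rank $d$ is a constant factor larger than $k$.

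\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(a)]
Let $d=2k$. Let $\Theta$ be $d/n$ times the Gram matrix of $n$ independent uniform unit vectors in $\RR^d$. It has trace $d$ and rank at most $d$, so $\det(\Theta+\Id)\le2^d$. The squared distance from such a vector to a $j$-dimensional subspace is a Beta$(\frac{d-j}2,\frac j2)$ variable. For $j<k$, its expected logarithm is
\[
\log\frac{d-j}d-\frac1{d-j}+\frac1d+O(d^{-2}).
\]
We sum over $0\le j<k$ and apply Stirling's formula. For $|I|=k$ this gives
\[
\EE\log p_I\ \ge\ k\log(k/n)-k+\tfrac12(1-\log2)+o(1).
\]
Since $\Lambda(k)=k\log(k/n)-k+O(k^2/n)$, some choice of vectors has gain at least $F_1(1/2)-o(1)$. Adding a small multiple of $\Id$ makes $\Theta$ positive-definite.
\end{proof}

Comparing (\ref{eq:flat}) with (\ref{eq:welch}) indicates how to do better for larger $k$. We should use vectors whose inner products nearly all have the same modulus. The next example is a variant of the Steiner frames of Fickus, Mixon and Tremain \cite{FMT}.

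\begin{example}[Affine planes]\label{ex:plane}
Let $q\equiv3\pmod4$ be a prime and $d=q^2$. Delete the all-ones column from a normalized Paley Hadamard matrix of order $q+1$. The rows are $q+1$ sign vectors in $\RR^q$ with pairwise inner products $-1$. Choose $s\le q+1$ parallel classes of lines in $\mathbb F_q^2$. On the points of each chosen line, place these sign vectors, divided by $\sqrt q$. We obtain $n=sq(q+1)$ unit vectors $v_i\in\RR^d$ with $\sum_iv_iv_i^{T}=\frac nd\Id$.

Let $W$ be their Gram matrix. For $i\ne j$, we have $W_{ij}=0$ if the two lines are distinct and parallel, and $W_{ij}^2=1/d$ otherwise. Let $J$ be the all-ones matrix. Let $J_{\rm class}$ and $J_{\rm line}$ be the $0/1$ matrices that record whether two vectors share their class or their line. The entrywise square of $W$ satisfies
\begin{equation}\label{eq:gap}
W\circ W=\bigl(1-\tfrac1d\bigr)\Id+\tfrac1d(J-J_{\rm class}+J_{\rm line})\ \preceq\ \tfrac1dJ+2\,\Id .
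\end{equation}
\end{example}

\begin{proposition}\label{prop:lower}
In Example~\ref{ex:plane}, let $q,s\to\infty$, and let $t=k/d$ converge to a point of $(0,1)$. Let $P=\frac dnW$ and $\Theta=\frac t{1-t}P+n^{-2}\Id$. Then $\gamma_k(\Theta)\ge F_2(t)-o(1)$.
\end{proposition}

\begin{proof}
In this proof, implied constants may depend on the limit of $t$. We draw the elements of a uniform $k$-set $I$ one by one. Let $\Pi$ project onto the orthogonal complement of the vectors drawn so far, let $h$ be its rank, and let $N$ be the number of remaining indices. On these indices we define
\[
A_{ij}=\frac{Nd}{hn}\,v_i^{T}\Pi v_j\qquad\text{and}\qquad x_{ij}=\sqrt d\,(A-\Id)_{ij}.
\]
Then $A^2=\frac NhA$ and $\tr A=N$. We abort the process as soon as some $|A_{ii}-1|$ exceeds $d^{-1/4}$. Until then, each draw $l$ lowers $h$ by one and contributes the factor $\frac hNA_{ll}$ to $\det P_I$. All expectations below are restricted to the event that the process is still running.

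While it runs, $h$ has order $d$ and $N/d\to\infty$. All $x_{ij}$ are $O(\sqrt d)$, and for each $i$ the average of $x_{il}^2$ over $l\ne i$ is $(1+o(1))d/h$. Since $A\preceq O(1)W$ on the remaining indices, (\ref{eq:gap}) gives
\begin{equation}\label{eq:gap2}
A\circ A\ \preceq\ O(1)\,(J/d+\Id).
\end{equation}
Put $c=\frac{(N-1)h}{N(h-1)}$, so that $c-1=c\,\frac{N/h-1}{N-1}$. Drawing $l\notin\{i,j\}$ changes $x_{ij}$ by
\[
\Delta_{ij}=\sqrt d\,(c-1)A_{ij}-\frac{c\,x_{il}x_{lj}}{\sqrt d\,A_{ll}}.
\]
Let $f_l=x_{ll}/A_{ll}$ and $Tf=A\,\mathrm{diag}(f)A/N$. Using $1/A_{ll}=1-f_l/\sqrt d$ and $A^2=\frac NhA$, we find that the mean of $\Delta_{ij}$ over $l\notin\{i,j\}$ is
\begin{equation}\label{eq:drift}
c_*(Tf)_{ij}+O(|x_{ij}|/N).
\end{equation}
Here $c_*=cN/(N-1)$ if $i=j$, and $c_*=cN/(N-2)$ otherwise. We use averages to define $L^p$ norms. The linear map $T$ has norm $O(1/d)$ for $p=\infty$, by Cauchy--Schwarz. It has norm $O(d^{-3/2})$ for $p=2$, because $\av{(Tf)_{ij}^2}=h^{-2}\av{f_iA_{ij}^2f_j}$. By the Riesz--Thorin theorem,
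\begin{equation}\label{eq:RT}
\av{|d\,(Tf)_{ij}|^p}=O\bigl(\av{|x_{ll}|^p}/d\bigr)\qquad\text{for fixed }p\ge2.
\end{equation}

\smallskip\noindent{\em High moments.}
Let $\mathcal H=1+\av{x_{ij}^{22}}_{\ne}+\av{x_{ii}^{20}}$. We claim that one draw multiplies $\mathcal H$ by at most $1+O(1/d)$ in expectation. For fixed even $p$, we have
\[
(x+\Delta)^p\le x^p+px^{p-1}\Delta+O(x^{p-2}\Delta^2+\Delta^p).
\]
By Young's inequality, the remainder is $O((x_{ij}^{22}+x_{il}^{22})(1+x_{lj}^2)/d)$ off the diagonal, and it is $O((1+x_{ii}^{20}+x_{il}^{20})(1+x_{il}^2)/d)$ on the diagonal. Both average to $O(\mathcal H/d)$. For the linear terms we use (\ref{eq:drift}). Off the diagonal, they average to $O(\mathcal H/d)$ by Young's inequality, (\ref{eq:RT}) with $p=22$, and $x_{ll}^2\le d$. On the diagonal, they are bounded by $O(\av{A_{il}^2(x_{ii}^{20}+x_{ll}^{20})}+\mathcal H/N)=O(\mathcal H/d)$. This proves the claim.

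Hence $\EE\mathcal H=O(1)$ at every time, including the moment of aborting. Aborting requires some $x_{ii}^{20}>d^5$. By Markov's inequality, it has probability $O(knd^{-5})=O(d^{-5/2})$.

\smallskip\noindent{\em The fourth moment.}
Let $b=\av{x_{ij}^4}_{\ne}$, which starts at a value at most $1$. We expand $(x_{ij}+\Delta_{ij})^4$. The linear term contributes $o(1/d)$ in expectation, by (\ref{eq:drift}), H\"older's inequality, and (\ref{eq:RT}) with $p=4$. The cubic and quartic terms contribute $O(d^{-3/2})$, by the moment bound. The quadratic term contributes
\[
\frac{6+o(1)}{d}\;\EE\av{x_{ij}^2x_{il}^2x_{lj}^2}_{\ne}+o(1/d).
\]
Let $S$ be $A\circ A$ with its diagonal set to zero. Its largest eigenvalue is at most its largest row sum, which is $(1+o(1))N/h$. By (\ref{eq:gap2}), its other eigenvalues are bounded above by a constant. Hence $\tr S^3\le(1+o(1))N^3/h^3+O(N^2b/d^2)$. So one draw increases $\EE b$ by at most $6d^2/h^3+o(1/d)$. Summing gives
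\[
\EE b\le3d^2/h^2-2+o(1).
\]

\smallskip\noindent{\em The diagonal.}
Let $v=\av{x_{ii}^2}$, which starts at $0$. Since $\sum_ix_{ii}=0$, the bound (\ref{eq:gap2}) gives $\av{x_{ii}A_{il}^2x_{ll}}=O(v/N)$. Replacing $x_{ll}$ by $f_l$ costs $O(vd^{-5/4})$. By (\ref{eq:drift}), the linear term in the increment of $v$ is thus $o(v/d)$. Also, $\sqrt d\,\Delta_{ii}=(1+o(1))d/h-(1+o(1))x_{il}^2$. So one draw increases $\EE v$ by at most $(\EE b-d^2/h^2+o(1))/d$. Summing gives
\[
\EE v\le2\,(d/h+h/d-2)+o(1).
\]
We have $\av{\log A_{ll}}=-(1+o(1))v/(2d)$. Therefore the expected sum of $\log A_{ll}$ over the $k$ draws is at least
\[
-\int_{1-t}^1\Bigl(\frac1y+y-2\Bigr)dy-o(1)\ =\ \log(1-t)+t+\frac{t^2}2-o(1).
\]

The product of the factors $h/N$ is $\binom dk/\binom nk$. We have $\det\Theta_I\ge(\frac t{1-t})^k\det P_I$ and $\det(\Theta+\Id)\le(1+o(1))(1-t)^{-d}$. For aborted runs we use $\det\Theta_I\ge n^{-2k}$ instead, at an expected cost of $O(d^{-5/2}k\log n)=o(1)$. Thus
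\[
\gamma_k(\Theta)\ \ge\ \log\frac{\binom dkt^k(1-t)^{d-k}}{\binom nke^{\Lambda(k)}}+\log(1-t)+t+\frac{t^2}2-o(1).
\]
By Stirling's formula, the first term is $-\frac12\log(1-t)+o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}(b)]
By the prime number theorem for arithmetic progressions, there are primes $q\equiv3\pmod4$ with $k/q^2\to1/\sqrt2$. Round $n$ up to $\tilde n=sq(q+1)$. Then $s\to\infty$ because $k=o(n)$, and $s\le q+1$ because $n\le k^{3/2}\le q^3$. Proposition~\ref{prop:lower} gives $\gamma(\tilde n,k)\ge F_2(1/\sqrt2)-o(1)$. Since $\tilde n-n=O(k)=o(n)$, the inequality (\ref{eq:mono}) gives $\gamma(n,k)\ge\gamma(\tilde n,k)-o(1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:sharp}. We have not determined the limit of $\gamma(n,k)$ for $k$ between $\sqrt n$ and $n^{2/3}$, or for $k$ proportional to $n$. In the first range, Example~\ref{ex:plane} runs out of vectors. In the second, the terms of size $r/N$ in Proposition~\ref{prop:step} are no longer negligible. The best constant in Theorem~\ref{thm:main} is also unknown.

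\end{document}
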